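# Robust Exact Disturbance Rejection at Infinite Relative Degree: Bounded Control and Optimal Sampled-Data Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding-mode control with a disturbance model of order $p$ reaches an accuracy of order $T^{p+1}$ at sampling time $T$. We study what happens when the order may be infinite, as it is for diffusion. We consider known, stable, minimum-phase scalar models that are comparable to a finite or infinite chain of first-order lags and satisfy an integrability condition. A disturbance bounded by $D$ and a control bounded by any $\kappa>D$ act in the same channel. We construct an infinite-dimensional output feedback that zeroes the error in finite time when measurements are continuous and exact. Under sampling, zero-order hold and noise of unknown size, it attains the best worst-case accuracy of all causal controllers with the same bound, up to constant factors in amplitude and time scale. This accuracy is given explicitly by the Bode magnitude plot and an effective delay. For the non-collocated heat equation without noise it is $\exp(-\Theta(T^{-1/6}))$. No model in the class admits an accuracy $O(\exp(-T^{-\gamma}))$ with $\gamma>3-2\sqrt2$, and this exponent is sharp.

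## 1 Introduction

Higher-order sliding-mode control rejects bounded matched disturbances exactly, in finite time, and with bounded control. At relative degree $n$, its accuracy is of order $T^n$ under sampling and of order $N$ under noise of amplitude $N$ (Levant, 2003). Andritsch, Koch and Moreno (2026) combine this approach with the internal model principle. Their controller contains a copy of a disturbance model of order $p$, and for an integrator chain its implicit discretization has accuracy $T^{p+1}\bar D$ at the sampling instants. They also bound the best possible accuracy from below. Related results are due to Seeber and Andritsch (2025) and Zapf et al. (2026).

In these works, smoother models allow smoother control signals and higher accuracy. It is natural to ask where this improvement ends. The smoothest models, such as heat conduction through a wall, have infinite relative degree. No derivative of the error contains the input, so designs based on homogeneous error dynamics do not apply.

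Sliding-mode controllers for distributed systems typically use a sliding variable of low relative degree; see, e.g., Balogoun et al. (2022). Active disturbance rejection addresses the stabilization of such systems (Humaloja and Paunonen, 2026). Seeber and Haimovich (2026) obtain optimal robust exact differentiators of every finite order. We know of no published accuracy law for bounded sampled-data control that covers both finite and infinite relative degree.

Section 2 introduces the problem, the model assumptions (A1), (A2), and an explicit effective delay $\tau_*(T,N)$. For such a model $G$, with disturbance bound $D$ and control bound $\kappa>D$, we prove that the best worst-case accuracy $\mathcal A(T,N)$ satisfies

$$
C^{-1}D\,E(\tau_*/C)\le \mathcal A(T,N)\le C D\,E(C\tau_*),
\qquad
E(\tau)=\sup_{\omega>0}|G(i\omega)|\,e^{-1/(\omega\tau)}. \tag{1}
$$

For chains of first-order lags, $C$ depends only on $\kappa/D$. It does not depend on the number or position of the poles. The contributions are:

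- a bounded controller that is exact in finite time (Section 3);
- a discretization that attains the upper bound in (1) without knowing $N$ (Section 4);
- the lower bound for all causal controllers with the same amplitude bound, and the limiting exponent $3-2\sqrt2$ (Section 5).

Section 6 gives examples and Section 7 concludes.

Several tools are borrowed. The controller has the internal-model form of Garcia and Morari (1982). The sparse filter in Lemma 3 comes from sigma-delta modulation (Güntürk, 2003). Choosing a filter by testing consistency with the data follows Lepskii (1990) and Seeber and Haimovich (2023). The cutoff functions are those of Ingham (1934), used in the spirit of Laroche et al. (2000). The lower bound combines indistinguishable disturbances with a Bode-integral argument.

**Notation:** A *kernel* is a finite measure on $[0,\infty)$. Its total variation is $\|\cdot\|$, and $\delta$ is the unit impulse. Hats denote Laplace transforms and $\mathcal F$ the Fourier transform. The weighted norm $\|\mu\|_\tau=\int(1+t/\tau)^{1/3}d|\mu|$ is submultiplicative under convolution. The function $\operatorname{sat}_b$ projects onto $[-b,b]$. Signals are measurable, and relations between inputs hold almost everywhere. The constants $C,c>0$ may change from line to line. They depend only on $\kappa/D$ and the number $B$ in (A1).

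## 2 Problem Description

We consider the control error

$$
\sigma=g*(v+\Delta), \tag{2}
$$

where $g\in L^1(0,\infty)$ is real and known, and $G=\hat g$. The control $v$ vanishes for $t<0$ and must satisfy $|v|\le\kappa$. The unknown input satisfies $|\Delta(t)|\le D$ for $t\ge0$, where $0<D<\kappa$. For $t<0$ it is bounded by an unknown number $R$. This past input represents the initial state.

The measurement is $\sigma+\nu$, where $|\nu|\le N\le D$. It is available at all $t\ge0$ if $T=0$, and at $t=0,T,2T,\dots$ if $T>0$. Since $v$ is known, the measurement is equivalent to

$$
z=\sigma+\nu-g*v=g*\Delta+\nu.
$$

A *controller* is a causal map from the available values of $z$ to an input with $|v|\le\kappa$. This includes every such bounded output feedback whose closed loop has unique, causal solutions. The best worst-case accuracy, including intersample behavior, is

$$
\mathcal A(T,N)=\inf_{\text{controllers}}\ \sup_{\Delta,\nu}\ \limsup_{t\to\infty}|\sigma(t)|.
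$$

**Remark 1.** Equation (2) arises when a disturbance $w=g_1*\Delta$ is counteracted by a model copy $u=g_1*v$. The bound on $v$ then makes $u$ as smooth as $w$, whatever the noise. It also describes plants with a bounded actuator and a matched disturbance.

### 2.1 Model Class

A *lag chain* is a transfer function $1/\chi$ with finitely or infinitely many factors,

$$
\chi(s)=\prod_j\Big(1+\frac{s}{\lambda_j}\Big),\qquad 0<\lambda_1\le\lambda_2\le\cdots,\qquad \sum_j\frac1{\lambda_j}<\infty.
$$

Its impulse response $g_0$ is the density of a sum of independent exponential random variables. We assume:

**(A1)** For some lag chain and some $B\ge1$, both $G(s)\chi(s)$ and $1/(G(s)\chi(Bs))$ are transforms of kernels of norm at most $B$.

**(A2)** $-G'/G=\hat\zeta$, where $\int_0^\infty|\zeta(t)|\,(1+\ln^+(1/t))\,dt<\infty$.

Every lag chain satisfies (A1) with $B=1$. Section 6 verifies both assumptions for three classes of models. Assumption (A2) is needed only to handle nonzero initial states.

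### 2.2 Effective Delay and Accuracy Function

Define

$$
m(a)=\frac{\chi'(a)}{\chi(a)}=\sum_j\frac1{a+\lambda_j},
$$

$$
\Omega=\sup\{a\ge0:\ aT\le1,\ N\chi(a)\le D\},\qquad \tau_*=m(\Omega),
$$

with the conventions $m(\infty)=0$ and $E(0)=0$. Thus $\Omega$ is the bandwidth left by sampling and noise. The delay $\tau_*$ will turn out to be the time for which a disturbance can stay hidden.

The function $m$ decreases to zero, while $a\,m(a)$ increases. Hence, for $\rho\ge1$,

$$
m(a/\rho)\le\rho\,m(a),\qquad \chi(\rho a)\ge\rho^{a m(a)}\chi(a). \tag{3}
$$

Positivity of $g_0$ and differentiation of its first $k$ convolution factors give

$$
\int_0^t g_0\le \frac{e^{bt}}{\chi(b)}\quad(b\ge0),\qquad \|g_0^{(k)}\|\le2^k\lambda_1\cdots\lambda_k. \tag{4}
$$

**Lemma 1.** Assume (A1). For $a\ge0$, let $\phi_a$ be the probability density with transform $\chi(a)/\chi(Bs+a)$, whose mean is $Bm(a)$.

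(i) If $a\le b$, then $\phi_a=\pi*\phi_b$ for a probability kernel $\pi$.

(ii) For real $\omega$, one has $e^{i\omega t}\phi_a=g*\beta_{a,\omega}$, where $\|\beta_{a,\omega}\|\le B\chi(2a+B|\omega|)$.

**Proof.** The $j$-th factor of $\hat\phi_a/\hat\phi_b$ is

$$
\frac{a+\lambda_j}{b+\lambda_j}+\frac{b-a}{b+\lambda_j}\cdot\frac{a+\lambda_j}{Bs+a+\lambda_j},
$$

the transform of a probability kernel. For (ii), take

$$
\hat\beta_{a,\omega}(s)=\frac{\chi(a)}{G(s)\chi(Bs)}\prod_j\Big(1-\frac{a-iB\omega}{Bs+\lambda_j+a-iB\omega}\Big).
$$

The $j$-th factor has norm at most $1+(a+B|\omega|)/(a+\lambda_j)$. Both products converge in total variation because $\sum1/\lambda_j<\infty$. $\square$

Let $E_0$ be the function $E$ from (1) for the model $1/\chi$. Assumption (A1) gives

$$
B^{-1}E_0(\tau/B)\le E(\tau)\le BE_0(\tau), \tag{5}
$$

so it suffices to prove (1) with $E_0$. We also use

$$
F(\tau)=\min_{k\ge0}k!\,\tau^k\|g_0^{(k)}\|,\quad
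V(\omega)=\sum_j\min\{1,\omega^2/\lambda_j^2\},\quad
\Pi(\omega)=\prod_j\min\{1,\lambda_j/\omega\}.
$$

The minimum exists because $\|g_0^{(k)}\|\ge1/|\chi(i)|$. The function $F$ is nondecreasing and $F(\tau)\le\min\{1,2\lambda_1\tau\}$. If $F(\tau)<1$, the minimizer is positive, so $F(\tau/2)\le F(\tau)/2$.

**Lemma 2.** For $\tau>0$ and $a\ge0$, one has $F(\tau)\le5E_0(41\tau)$ and $1/\chi(a)\le e^3E_0(m(a))$.

**Proof.** Choose $\omega$ with $41\tau\omega V(\omega)=1$. Make each index with $\lambda_j\le\omega$ a group of its own. Collect the others consecutively into groups with $\sum\omega^2/\lambda_j^2\in[1,2)$, leaving a remainder with sum at most one. The number $k$ of groups satisfies $k\le V\le2k+1$.

A log-concave density with variance at least $\omega^{-2}$ is bounded by $\omega$ (Lovász and Vempala, 2007, Lemma 5.5). Being unimodal, it has a derivative of norm at most $2\omega$. This applies to the convolution of the exponential densities in each group of the second kind. Differentiating each group once gives $\|g_0^{(k)}\|\le(2\omega)^k\Pi$. Thus

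$$
F(\tau)\le(2k\omega\tau)^k\Pi\le e^{-3k}\Pi\le5e^{-3V/2}\Pi.
$$

Factor by factor, $|\chi(i\omega)|\le e^{V/2}/\Pi$. Hence $E_0(41\tau)\ge e^{-3V/2}\Pi$, which proves the first claim.

For the second, take $\omega=a$ in the definition of $E_0$ if $a\,m(a)\ge1/2$. Otherwise $a<\lambda_1$ and $m(a)\ge m(0)/2$. Then $\omega=1/m(0)$ gives $E_0(m(a))\ge e^{-3}$. $\square$

## 3 Continuous-Time Robust Exact Controller

Fix $\eta\in(0,1]$ with $(1+\eta)^8D\le\kappa$, and put

$$
D_1=(1+2\eta)D,\qquad D_2=(1+\eta)D_1,\qquad \Gamma=\lceil10/\eta\rceil.
$$

Assumption (A1) is in force from here on.

### 3.1 Inversion with Gain Close to One

By Lemma 1, averages $\phi_a*\Delta$ can be estimated from $z$. We need to undo the averaging to high order while hardly increasing the amplitude.

For $k\ge1$, take the nodes $x_i=1+\Gamma i^2$, $0\le i<k$, and let $c_i$ be their Lagrange basis polynomials. For $i\ge1$,

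$$
\prod_{1\le l<k,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(k-1)!^2}{(k-1-i)!\,(k-1+i)!}\le2.
$$

Consequently, for $\xi\in[0,1]$,

$$
|c_i(\xi)|\le\frac{2}{\Gamma i^2}\prod_{l\ge1}\Big(1+\frac1{\Gamma l^2}\Big)\le\frac3{\Gamma i^2}.
$$

Since $\sum_i c_i=1$, we have

$$
\sum_i|c_i(\xi)|\le1+\eta,\qquad \frac1{k!}\prod_i x_i\le(2\Gamma)^k k!. \tag{6}
$$

**Lemma 3.** Let $\mu$ be a probability kernel with mean at most $\tau$. There is a kernel $Q$ such that, with $P=\delta-\mu*Q$,

$$
\|Q\|\le1+\eta,\qquad \|Q\|_\tau\le5,\qquad \|g*P\|\le BF(2\Gamma\tau).
$$

If $F(2\Gamma\tau)<1$, then $Q$ has total mass one.

**Proof.** Let $k$ attain $F(2\Gamma\tau)$. If $k=0$, take $Q=0$. Otherwise take $Q=\sum_i c_i(0)\mu^{*(x_i-1)}$. Jensen's inequality gives $\|\mu^{*(x_i-1)}\|_\tau\le x_i^{1/3}$, and the estimates for $c_i$ yield the first two bounds.

Now $P=\mathsf p(\mu)$, where $\mathsf p(x)=1-\sum_i c_i(0)x^{x_i}$. Apply Lagrange interpolation at $0$ to the falling factorials of degrees up to $k$. This shows

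$$
\mathsf p(x)=(1-x)^kH(x),\qquad |H(1)|=\frac1{k!}\prod_i x_i.
$$

The coefficients of $\mathsf p$ change sign at most $k$ times. By Descartes' lemma, each multiplication by $1-x$ adds a sign change. Thus the coefficients of $H$ have one sign, and $\|H(\mu)\|\le|H(1)|$.

Finally, $\delta-\mu$ is the derivative of $\mathbf 1_{t\ge0}\,\mu((t,\infty))$, whose norm is at most $\tau$. Therefore $\|g*P\|\le B\|g_0^{(k)}\|\tau^k|H(1)|$, and (6) applies. $\square$

### 3.2 Controller for a Plant at Rest

Let $z$ be locally bounded and zero for $t<0$. For $j\ge0$, define $a_j$ by $m(a_j)=2^{-j}m(0)$, and abbreviate

$$
\tau_j=Bm(a_j),\qquad \phi_j=\phi_{a_j},\qquad \beta_j=\beta_{a_j,0}.
$$

Write $\phi_j=\pi_j*\phi_{j+1}$. Let $Q_j,P_j$ come from Lemma 3 for $(\phi_j,\tau_j)$. Level $j$ has an estimate, a candidate control and an alarm time:

$$
d_j=\beta_j*z,\qquad v_j=-Q_j*d_j,\qquad t_j=\sup\{t:\ |d_j|\le D_2\text{ on }(-\infty,t)\}.
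$$

The key property is $d_j=\pi_j*d_{j+1}$. Each estimate is an average of the next, so the alarms are ordered: $t_{j+1}\le t_j$.

Put $t_\infty=\lim t_j$. On $t<t_\infty$, the estimates converge in $L^1_{\rm loc}$. To see this, take a weak-* cluster point $d_\infty$ there and pass to the limit along a subsequence of $I$ in $\phi_j*d_I=\phi_I*d_j$. This gives $d_j=\phi_j*d_\infty$, and hence $d_j\to d_\infty$.

We select the finest level that has not raised an alarm:

$$
\bar v=\begin{cases}-d_\infty,&t<t_\infty,\\ v_j,&t_{j+1}\le t<t_j,\\ 0,&t\ge t_0.\end{cases}
$$

The first case plays the role of the equivalent control.

Each switch leaves a transient that must be cancelled. Define

$$
W_j=Q_j*\pi_j-Q_{j+1},\qquad w_j=W_j*(d_{j+1}\mathbf 1_{t<t_{j+1}}),\qquad p_j=w_j\mathbf 1_{t\ge t_{j+1}}.
$$

Let $M=(1100/\eta)^3$ and $h_j=M\tau_j$. Let $\mu_j$ be the uniform density on $[h_j/2,h_j]$, and let $Q'_j,P'_j$ come from Lemma 3 for $(\mu_j,h_j)$. The control law is

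$$
\mathcal Kz=\bar v+\sum_{j\ge0}Q'_j*\mu_j*p_j. \tag{7}
$$

**Proposition 1.** The map $\mathcal K$ is causal, and $|\mathcal Kz|\le(1+2\eta)D_2$ for every $z$. Suppose that $z=g*\Delta+\nu$, where $\Delta,\nu$ vanish for $t<0$ and $|\Delta|\le D_1$. If $\nu=0$, then $\mathcal Kz=-\Delta$. If $B\chi(2a)|\nu|\le\eta D_1$ for some $a\ge0$, then

$$
|g*(\mathcal Kz+\Delta)|\le CD\,E_0(Cm(a)).
$$

**Proof.** Causality follows from the construction. If $\nu=0$, then $d_j=\phi_j*\Delta$, no alarm occurs, and $d_\infty=\Delta$.

*Amplitude.* We have $|\bar v|\le(1+\eta)D_2$. Since $\|W_j\|_{\tau_j}\le5\cdot2^{1/3}+5\le12$,

$$
|p_j(t_{j+1}+x)|\le12D_2(1+x/\tau_j)^{-1/3},\qquad x\ge0.
$$

Average this bound, treating $x\le2h_j$ and $x>2h_j$ separately, to obtain

$$
|(\mu_j*p_j)(t_{j+1}+x)|\le33D_2M^{-1/3}(1+x/h_j)^{-1/3}.
$$

Convolution with $Q'_j$ multiplies this bound by at most $\|Q'_j\|_{h_j}\le5$. The result vanishes for $x<h_j/2$.

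Fix $t$, and let $i$ be the least index with $t-t_{i+1}\ge h_i/2$. If there is none, the sum in (7) vanishes. Otherwise only $j\ge i$ contribute, and the ordering of alarms gives $t-t_{j+1}\ge2^{j-i-1}h_j$. The sum is therefore bounded by

$$
165D_2M^{-1/3}\sum_{l\ge0}2^{-(l-1)/3}\le\eta D_2.
$$

*Accuracy.* Let $J$ be the largest index with $a_J\le a$. Then $\tau_J\le2Bm(a)$. Lemma 1 gives $|d_J|\le D_2$, so $t_J=\infty$ and $p_j=0$ for $j<J$. By construction,

$$
w_j-p_j=(v_{j+1}-v_j)\mathbf 1_{t<t_{j+1}}.
$$

Thus $v_J+\sum_{J\le j<I}(w_j-p_j)$ equals $v_I$ before $t_I$ and $\bar v$ afterwards. These partial sums are uniformly bounded. They converge to $\bar v$ in $L^1_{\rm loc}$, because $Q_I*\phi_I$ is an approximate identity by Lemma 3. Hence

$$
\mathcal Kz=v_J+\sum_{j\ge J}(w_j-P'_j*p_j).
$$

Direct substitution gives

$$
g*(v_J+\Delta)=g*P_J*\Delta-Q_J*\phi_J*\nu,
$$

$$
W_j=Q_j*\pi_j*P_{j+1}-P_j*Q_{j+1}.
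$$

Using Lemma 3 and $|p_j|\le4D_2$, we obtain

$$
|g*(\mathcal Kz+\Delta)|\le\frac{2D_1}{\chi(a)}+9BD_2\sum_{j\ge J}F(2\Gamma h_j).
$$

If $F(2\Gamma h_J)<1$, the series is at most $2F(2\Gamma h_J)$. Otherwise the amplitude bound alone gives an error of at most $CD=CD\,F(2\Gamma h_J)$. Lemma 2 completes the proof. $\square$

### 3.3 Unknown Initial States

We now run (7) on overlapping time windows and blend the results.

**Lemma 4.** Assume (A2). There exist $L>0$, a nonnegative partition of unity $(\psi_n)_{n\in\mathbb Z}$ with $\operatorname{supp}\psi_n\subset[nL,(n+2)L]$, causal linear maps $\mathcal M_n$, and a nonnegative $\varrho\in L^1(0,\infty)$ such that, for every bounded $f$,

$$
\psi_n\cdot(g*f)=g*\mathcal M_nf,\qquad |\mathcal M_nf-\psi_nf|\le\varrho*|f|,\qquad \|\varrho\|\le\eta/3.
$$

**Proof.** Let $r_\omega$ be the convolution exponential of $(e^{i\omega t}-1)\zeta(t)/t$. Integrating $-G'/G=\hat\zeta$ gives $e^{i\omega t}g=g*r_\omega$. Moreover,

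$$
\|r_\omega-\delta\|\le e^{\Lambda(|\omega|)}-1,\qquad \Lambda(x)=\int_0^\infty|\zeta(t)|\min\{x,2/t\}\,dt.
$$

Assumption (A2) implies $\int_1^\infty\Lambda(x)x^{-2}dx<\infty$.

Define $\omega_j$ by $\Lambda(\omega_j)+2\ln(1+\omega_j)=j$. Then $\sum1/\omega_j<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}2e/\omega_j\le1$. Let $\psi$ be the convolution of $\mathbf 1_{[0,1]}$ with the uniform densities on $[0,2e/\omega_j]$, $j\ge j_0$. Its integer translates sum to one. Each factor with $\omega_j\le|\omega|$ has Fourier transform at most $1/e$ in modulus, so

$$
|\mathcal F\psi(\omega)|\le e^{j_0-\Lambda(|\omega|)}(1+|\omega|)^{-2}.
$$

Set $\psi_n(t)=\psi(t/L-n)$ and

$$
\mathcal M_nf=\frac1{2\pi}\int\mathcal F\psi_n(\omega)\;r_\omega*(e^{i\omega t}f)\,d\omega,\qquad
\varrho=\frac1{2\pi}\int|\mathcal F\psi_0(\omega)|\,|r_\omega-\delta|\,d\omega.
$$

Fourier inversion proves the first two claims. Finally,

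$$
2\pi\|\varrho\|\le\int|\mathcal F\psi(\omega)|\big(e^{\Lambda(|\omega|/L)}-1\big)d\omega,
$$

which tends to zero as $L\to\infty$ by dominated convergence. $\square$

Put $\theta_n=\psi_{n-1}+\psi_n+\psi_{n+1}$, which equals one on $\operatorname{supp}\psi_n$. The complete control law is

$$
z_{[n]}=\theta_nz,\qquad v_{[n]}=\mathbf 1_{t<(n+2)L}\,\mathcal Kz_{[n]},\qquad v^{\rm c}=\sum_{n\ge1}\mathcal M_nv_{[n]}. \tag{8}
$$

Choose $t_R\ge0$ with $R\int_{t_R}^\infty\varrho\le\eta D/3$, and let $t_c=t_R+3L$. This time depends only on $G$, $\kappa/D$ and $R/D$. The controller does not use it.

**Theorem 1.** Assume (A1), (A2). The law (8) satisfies $|v^{\rm c}|\le(1+\eta)^6D\le\kappa$ for all measurements. If $T=N=0$ and $v=v^{\rm c}$, then $\sigma(t)=0$ for all $t\ge t_c$.

**Proof.** Each $v_{[n]}$ is supported in $[(n-1)L,(n+2)L)$ and bounded by $(1+\eta)^5D$. At most three are nonzero at a time, so Lemma 4 gives the amplitude bound.

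Let $\Delta_{[n]}=(\mathcal M_{n-1}+\mathcal M_n+\mathcal M_{n+1})\Delta$. Then $g*\Delta_{[n]}=\theta_n\cdot(g*\Delta)$, which vanishes before $(n-1)L$. Convolving with $\beta_j$ and letting $j\to\infty$ shows that $\Delta_{[n]}$ vanishes there too.

If $t\ge t_c$ and $\psi_n(t)\ne0$, then $(n-1)L\ge t_R$. For these $n$, Lemma 4 gives

$$
z_{[n]}=g*\Delta_{[n]}+\theta_n\nu,\qquad |\Delta_{[n]}|\le D_1. \tag{9}
$$

For $t\ge t_c$ it also gives

$$
g*(v^{\rm c}+\Delta)=\sum_n\psi_n\cdot\big(g*(\mathcal Kz_{[n]}+\Delta_{[n]})\big). \tag{10}
$$

If $\nu=0$, every term vanishes by Proposition 1. $\square$

## 4 Discretization of the Controller

Let $T>0$. We place an extrapolator before $\mathcal K$ and a hold element after (8).

Let $r$ be the number of indices with $4\lambda_jT\le1$, and put $b_i=BD_1\prod_{j\le i}(2\lambda_jT)$. With $\nabla$ the backward difference of step $T$, define the saturated Newton series

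$$
(\mathcal Sz)(lT+\xi T)=\sum_{i=0}^{r-1}\binom{\xi+i-1}{i}\operatorname{sat}_{b_i}\big(\nabla^iz(lT)\big),\qquad 0\le\xi<1.
$$

**Lemma 5.** If $z=g*\Delta+\nu$ with $|\Delta|\le D_1$ on $\mathbb R$ and $|\nu|\le N$, then

$$
|\mathcal Sz-g*\Delta|\le2^kN+4b_k\qquad\text{for every }0\le k\le r.
$$

**Proof.** Let $y=g*\Delta$. By (4) and (A1), $T^i|y^{(i)}|\le b_i$, and hence $|\nabla^iy|\le b_i$. The binomial coefficients lie in $[0,1]$, and the remainder of Newton's formula for $y$ is at most $b_r$. The error in term $i$ is at most $\min\{2^iN,2b_i\}$. Use the first bound for $i<k$ and the second otherwise, noting that $b_{i+1}\le b_i/2$ for $i<r$. $\square$

**Lemma 6.** There is a causal linear map $\mathcal H$ whose output is constant on each $[lT,(l+1)T)$ and which satisfies

$$
|\mathcal Hv|\le(1+\eta)^2\|v\|_\infty,\qquad |g*(v-\mathcal Hv)|\le3BF(2\Gamma T)\|v\|_\infty.
$$

**Proof.** Let $\mu$ be uniform on $[0,T]$. Take $k,Q,P$ from Lemma 3 with $\tau=T$. If $k=0$, use $\mathcal H=0$. Otherwise put $f=Q*v$ and let $\mathcal Hv$ have the value

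$$
u_l=\sum_i\int_0^1c_i(\xi)\,f((l-x_i+\xi)T)\,d\xi
$$

on $[lT,(l+1)T)$. This is causal because $x_i\ge1$, and (6) gives the amplitude bound.

By the Peano form of the interpolation remainder,

$$
\delta_{\xi T}-\sum_i c_i(\xi)\delta_{x_iT}=\frac{T^k}{k!}\prod_i(x_i-\xi)\;\Sigma_\xi^{(k)},
$$

where $\Sigma_\xi$ is a nonnegative B-spline of integral one. Shift this identity by $lT$, multiply by $Tf((l+\xi)T)$, integrate in $\xi$, sum over $l$, and convolve with $\mu$. The left side becomes $\mu*f-\mathcal Hv$.

Since $T\sum_l(\mu*\Sigma_\xi)(t-lT)=1$, the right side is the $k$-th derivative of a function bounded by $k!(2\Gamma T)^k\|f\|_\infty$. Thus

$$
|g*(\mu*f-\mathcal Hv)|\le2BF(2\Gamma T)\|v\|_\infty.
$$

Lemma 3 bounds the contribution of $v-\mu*f=P*v$. $\square$

The sampled-data controller is (8) with $z_{[n]}$ replaced by $\mathcal S(\theta_nz)$, followed by $v=\mathcal Hv^{\rm c}$. For $T=0$, both $\mathcal S$ and $\mathcal H$ are the identity.

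**Theorem 2.** Assume (A1), (A2), and let $T\ge0$. This controller does not depend on $N$ or $R$, satisfies $|v|\le\kappa$, and achieves

$$
|\sigma(t)|\le CD\,E(C\tau_*)\qquad\text{for all }t\ge t_c\text{ and all }N\in[0,D].
$$

The time $t_c$ is independent of $T$ and $N$.

**Proof.** The amplitude estimate of Theorem 1 and identity (10) remain valid after replacing $z_{[n]}$. Lemma 6 then gives $|v|\le\kappa$. Theorem 1 covers $\Omega=\infty$, so let $\Omega<\infty$. Put

$$
K=30e^2B^2/\eta,\qquad k=\#\{j:\lambda_j\le\Omega/K\},\qquad \tau'=m(\Omega/K).
$$

By (3) and the definition of $m$,

$$
\tau'\le K\tau_*,\qquad \sum_{j>k}1/\lambda_j\le2\tau',\qquad k\le2\tau'\Omega/K.
$$

If $k=0$, then $m(0)\le2K\tau_*$, so $E_0(2K\tau_*)\ge e^{-3}$ by Lemma 2. The bound $|\sigma|\le B(\kappa+D_1)$, which follows from (9) for $t\ge t_c$, is sufficient.

Let $k\ge1$ and $\Pi_k=\prod_{j\le k}(\lambda_j/\Omega)$. Then $N\le D/\chi(\Omega)\le D\Pi_k$ and $T\le1/\Omega$. If $T>0$, also $k\le r$. By (9) and Lemma 5, the input of $\mathcal K$ in each relevant window differs from $g*\Delta_{[n]}$ by at most

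$$
N'=5BD_12^k\Pi_k.
$$

Choose $a=k/(2\tau')\le\Omega/K$. Then

$$
m(a)\le k/a+2\tau'\le4K\tau_*,\qquad \chi(2a)\le(3/K)^k\,\Pi_k^{-1}e^{2k}.
$$

Hence $B\chi(2a)N'\le\eta D_1$. Proposition 1 and (10) give $|g*(v^{\rm c}+\Delta)|\le CD\,E_0(C\tau_*)$.

Finally, $\tau_*\ge1/(\Omega+\lambda_1)\ge T/2$. By Lemmas 6 and 2, the hold adds an error of the same form. Equation (5) concludes the proof. $\square$

**Remark 2.** For $T>0$, the result covers an unknown time-varying actuator gain in $[1-\varepsilon,1+\varepsilon]$ whenever $(1-\varepsilon)\kappa>D$. The gain error is absorbed by replacing $D$ with $D+\varepsilon\kappa$.

## 5 Control Accuracy

We first show that a disturbance pulse can be hidden for a time proportional to $\tau_*$. We then bound the error that such a pulse must cause. By scaling, we take $D=1$ in Lemma 7 and in the proofs.

**Lemma 7.** Let $\Omega<\infty$ and $\eta_0\in(0,1]$. There exist $\ell\ge c_0\tau_*$, with $c_0>0$ depending only on $B$ and $\eta_0$, and a function $\Delta'$ supported in $[-64B^2\ell,\ell]$ with $|\Delta'|\le\eta_0$, such that

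$$
\Delta^*=\frac{\mathbf 1_{[0,\ell]}-\Delta'}{2B}
$$

satisfies $|(g*\Delta^*)(t)|\le N$ for all $t<\ell$ if $T=0$, and for all $t\in T\mathbb Z$ with $t<\ell$ if $T>0$.

**Proof.** Let $q=\Omega\tau_*$. By (4) and (A1), the step response $S$ of $G$ satisfies $|S(t)|\le Be^{bt}/\chi(b)$ for every $b\ge0$. Either $N\chi(\Omega)=1$ or $\Omega T=1$.

If $N\chi(\Omega)=1$, take $\ell=\tau_*/4$, $\Delta'=0$ and $b=2\Omega$. By (3), $|S|\le Be^{q/2}2^{-q}N\le BN$ on $[0,\ell]$.

Now let $\Omega T=1$. Choose $q_0\ge1$ such that $8B^3x(3e/16)^x\le\eta_0$ for $x\ge q_0$. If $q\le q_0$, take $\ell=T\ge\tau_*/q_0$ and $\Delta'=0$.

If $q>q_0$, take $\ell=\tau_*/(32B)$ and $b=32B\Omega$. Let $\Phi$ be the distribution function of $\phi_\Omega$. Markov's inequality gives $\Phi(t+2B\tau_*)\ge1/2$ for $t\ge0$.

The interval $[-2B\tau_*,\ell]$ contains at most $4Bq$ points of $T\mathbb Z$. Discrete Fourier interpolation therefore gives a trigonometric polynomial $\mathsf t$ such that

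$$
\mathsf t(t)\,\Phi(t+2B\tau_*)=S(t)\qquad(t\in T\mathbb Z,\ t\le\ell).
$$

It has at most $4Bq$ terms, frequencies in $[-\pi\Omega,\pi\Omega]$, and coefficients bounded by $2Be^q/\chi(32B\Omega)$.

By Lemma 1, $e^{i\omega t}\Phi=g*\beta_{\Omega,\omega}*(e^{i\omega t}\mathbf 1_{t\ge0})$. Hence $\operatorname{Re}\mathsf t(t)\,\Phi(t+2B\tau_*)=(g*\Delta')(t)$ for an input that vanishes before $-2B\tau_*=-64B^2\ell$. By (3),

$$
|\Delta'|\le8B^3qe^q\frac{\chi(6B\Omega)}{\chi(32B\Omega)}\le8B^3q(3e/16)^q\le\eta_0.
$$

Truncating $\Delta'$ at $\ell$ completes the proof. $\square$

**Lemma 8.** Let $f$ vanish for $t<0$, with $|f|\le1$ and $s_0\hat f(s_0)\ge2e^{-A}$ for some $s_0,A>0$. For every lag chain,

$$
\|g_0*f\|_\infty\ge\tfrac14e^{-2A}\,E_0\Big(\frac1{2\pi e^4As_0}\Big).
$$

**Proof.** Put $\varepsilon=\|g_0*f\|_\infty>0$. Fix $\omega>0$ and write $V=V(\omega)$, $\Pi=\Pi(\omega)$. We claim

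$$
\varepsilon\ge\tfrac14\Pi e^{-4V}e^{-2A(1+\pi s_0/\omega)}. \tag{11}
$$

We may assume $\varepsilon<\Pi$.

To remove the delay caused by the fast poles, set

$$
t_*=\sum_{\lambda_j>\omega}1/\lambda_j,\qquad X(s)=\chi(s)e^{-st_*},\qquad y(t)=(g_0*f)(t+t_*).
$$

The two-sided transform satisfies $\hat f=X\hat y$. We have $|(1+x)e^{-x}|\le e^{|x|^2/2}$ for complex $x$, and $(1+x)e^{-x}\ge e^{-x^2/2}$ for $x\ge0$. Therefore

$$
|X(s)|\le e^V/\Pi\quad(|s|\le\omega),\qquad X(2\omega)\ge e^{-2V}/\Pi.
$$

By (4), $|y(t)|\le\min\{\varepsilon,\Pi e^{2V}e^{2\omega t}\}$. Split the Laplace integral at the negative time where these two bounds agree. For $|s|\le\omega$ and $\operatorname{Re}s>0$, this gives

$$
\operatorname{Re}s\,|\hat y(s)|\le2e^V\sqrt{\varepsilon\Pi},\qquad
\operatorname{Re}s\,|\hat f(s)|\le2e^{2V}\sqrt{\varepsilon/\Pi}.
$$

Consider $Z(s)=s^2\hat f(s)/(2s_0)$ on the disc $|s-s_0|<s_0$. There $|s|^2\le2s_0\operatorname{Re}s$, so $|Z|\le\operatorname{Re}s\,|\hat f|\le1$. Also $Z(s_0)\ge e^{-A}$. The boundary arc on which $|s|\le\omega$ has relative length at least $\min\{1,\omega/(\pi s_0)\}$. The mean-value inequality for $\ln|Z|$ yields

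$$
\ln\big(2e^{2V}\sqrt{\varepsilon/\Pi}\big)\ge-A(1+\pi s_0/\omega),
$$

which is (11).

Finally, $\Pi e^{-4V}\ge1/|\chi(ie^4\omega)|$ holds factor by factor, because $e^{8x}\le1+e^8x$ on $[0,1]$. Take the supremum over $\omega$ in (11). $\square$

**Theorem 3.** Assume (A1), and let $T\ge0$ and $N\in[0,D]$. For every controller with $|v|\le\kappa$, there are admissible $\Delta,\nu$, with the plant initially at rest, such that

$$
\limsup_{t\to\infty}|\sigma(t)|\ge C^{-1}D\,E(\tau_*/C).
$$

The controller may know $N$ and need not use a zero-order hold. Together with Theorem 2, this proves (1) under (A1), (A2).

**Proof.** Assume $\Omega<\infty$, since otherwise the bound is zero. Put $L_0=\ln(8B\kappa)$ and apply Lemma 7 with $\eta_0=\frac14e^{-64B^2L_0}$. Let $\nu^*=-g*\Delta^*$ at the times specified in that lemma, and $\nu^*=0$ elsewhere.

Start with any admissible pair $(\Delta,\nu)$ of compact support. Add $\pm(\Delta^*,\nu^*)$, shifted beyond that support and into $t>0$. If $T>0$, shift by a multiple of $T$. Both new pairs are admissible.

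In the shifted time coordinate, their measurements agree before $\ell$, and so do their controls. Half the difference of their total inputs is

$$
f=\Delta^*+\tfrac12(v^+-v^-).
$$

The two summands have disjoint supports up to a null set, so $|f|\le\kappa$. With $s_0=L_0/\ell$,

$$
s_0\hat f(s_0)\ge\frac{1-e^{-L_0}-\eta_0e^{64B^2L_0}}{2B}-\kappa e^{-L_0}\ge\frac1{8B}.
$$

After a delay of $64B^2\ell$, the function $f/\kappa$ satisfies the hypotheses of Lemma 8, with $A$ depending only on $B$ and $\kappa$. Apply that lemma to the chain $1/\chi(Bs)$. By (A1), its impulse response is $g$ convolved with a kernel of norm at most $B$. Hence

$$
\|g*f\|_\infty\ge cE_0(c\tau_*).
$$

Since $g*f=(\sigma^+-\sigma^-)/2$, one of the two errors exceeds $\frac c2E_0(c\tau_*)$ in modulus at some time after the perturbation begins.

Keep that pair and repeat, starting the next perturbation at least one time unit later. By causality, earlier values of the error are unaffected. Starting from $(0,0)$, the limiting pair proves the claim by (5). $\square$

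**Corollary 1.** Assume (A1). If $\gamma>3-2\sqrt2$, then

$$
\liminf_{T\to0}\ T^\gamma\ln\frac{D}{\mathcal A(T,0)}\le0.
$$

In particular, $\mathcal A(T,0)$ is not $O(\exp(-T^{-\gamma}))$.

**Proof.** Let $\alpha=\liminf_{a\to\infty}\ln\ln\chi(a)/\ln a$, which lies in $[0,1]$. Since $a\,m(a)$ increases,

$$
\ln\chi(a)\le\ln\chi(1)+a\,m(a)\ln a\qquad(a\ge1).
$$

Thus $m(a)\ge a^{\alpha-1-o(1)}$.

The maximum of $x(1-x)/(1+x)$ on $[0,1]$ is $3-2\sqrt2<\gamma$. We can therefore choose $\vartheta$ slightly larger than $\alpha/\gamma$ such that $\vartheta(1-\alpha)-1<\vartheta\gamma$.

Take $\omega\to\infty$ along a sequence with $\ln\chi(\omega)=\omega^{\alpha+o(1)}$, and set $T=\omega^{-\vartheta}$. Theorem 3 gives

$$
\ln\frac{D}{\mathcal A(T,0)}\le C+\ln\chi(\omega)+\frac{C}{\omega\,m(1/T)}
\le C+\omega^{\alpha+o(1)}+\omega^{\vartheta(1-\alpha)-1+o(1)}.
$$

The right side is $o(T^{-\gamma})$. $\square$

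## 6 Examples

For $B'\ge B$, the quotient $\chi(Bs)/\chi(B's)$ is the transform of a probability kernel. Hence $B$ can always be enlarged, and only finiteness of the norms in (A1) needs to be checked.

**Lag chains.** Here $B=1$ and $\zeta(t)=\sum_j e^{-\lambda_jt}$. Assumption (A2) holds if $\sum_j\ln^+(\lambda_j)/\lambda_j<\infty$. The constant in (1) then depends only on $\kappa/D$.

**Rational models.** Let $G$ have relative degree $n\ge1$ and all poles and zeros in the open left half-plane. Then (A1) holds with $\chi=(1+s)^n$, and $\zeta$ is a finite sum of decaying exponentials. Formula (1) recovers the familiar order $DT^n+N$ as $T,N\to0$.

**Models with stretched-exponential roll-off.** Let $G=e^{-\Psi}$, where $\Psi$ is analytic in a sector $|\arg(s+\varepsilon)|<\pi/2+\varepsilon$. Suppose that there, for some $0<\alpha<1$ and $c_1,c_2>0$,

$$
|\Psi(s)|\le c_1(1+|s|^\alpha),\qquad \operatorname{Re}\Psi(s)\ge c_2|s|^\alpha-c_1.
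$$

Take $\lambda_j=\lambda_1j^{1/\alpha}$. Comparison with an integral bounds $\ln\chi(|s|)$ by a multiple of $(|s|/\lambda_1)^\alpha$. Conversely, every factor of $\chi(Bs)$ with $\lambda_j\le B|s|/3$ has modulus at least two.

Choose first $\lambda_1$ and then $B$ large. Both functions in (A1) are then analytic and decay faster than any power in a half-plane $\operatorname{Re}s\ge-\varepsilon'$. They are therefore transforms of integrable causal functions. Cauchy's estimate gives $\Psi'=O((1+|s|)^{\alpha-1})$ in a smaller sector. Inversion along its boundary gives $\zeta(t)=O(t^{-\alpha}e^{-\varepsilon t/2})$, which proves (A2).

For this class, $m(a)\asymp a^{\alpha-1}$ and $\ln(1/E(\tau))\asymp\tau^{-\alpha/(1+\alpha)}$. Thus (1) gives, as $T\to0$,

$$
\ln\frac{D}{\mathcal A(T,0)}\asymp T^{-\alpha(1-\alpha)/(1+\alpha)}, \tag{12}
$$

with constants depending on $G$ and $\kappa/D$. The same calculation applies to every lag chain with $\lambda_j\asymp j^{1/\alpha}$. For $\lambda_j=j^{1+\sqrt2}$, the exponent is $3-2\sqrt2$. Hence Corollary 1 is sharp.

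**Heat conduction.** Consider

$$
y_t=y_{xx},\qquad y(t,0)=v+\Delta,\qquad y_x(t,1)=0,\qquad \sigma=y(t,1).
$$

Here $G=1/\cosh\sqrt s$ is a lag chain with $\lambda_j=\pi^2(j-\frac12)^2$. Theorem 1 gives exact finite-time rejection using only the temperature at the far end.

Without noise, $\tau_*=\frac12\sqrt T\tanh(T^{-1/2})$. Sampling therefore hides a disturbance for a time of order $\sqrt T$, much longer than one step. The best accuracy is $D\exp(-\Theta(T^{-1/6}))$.

**A coupled disturbance model of infinite order.** Let $\hat g_1=1/\cosh\sqrt s$ and $|b|<1$, and consider

$$
\dot\sigma=-\sigma+u+w,\qquad w=g_1*(\Delta+b\sigma),\qquad u=g_1*v.
$$

This is the bidirectionally coupled setting of Andritsch et al. (2026) with $p=\infty$. Its transfer function

$$
G(s)=\frac1{(s+1)\cosh\sqrt s-b}
$$

has no poles in $\operatorname{Re}s\ge0$, because $|(s+1)\cosh\sqrt s|\ge1$ there. It has stretched-exponential roll-off with $\alpha=1/2$. The control $u$ is infinitely differentiable whatever the noise, and it rejects $w$ exactly after finite time when $T=N=0$.

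## 7 Conclusion

Under (A1), (A2), robust exact rejection with bounded control does not require a finite relative degree. One formula describes the best accuracy under sampling and noise for finite and infinite orders, up to constants in amplitude and time scale, and one construction attains it.

Smoothness has two opposing effects. It attenuates fast disturbances, but it also lets them stay hidden for longer. Their balance gives the limiting exponent $3-2\sqrt2$.

The controller needs the model $G$ and an infinite filter bank, and its constants have not been optimized. Finite-dimensional realizations remain to be studied.
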